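# Convergence of the Nelder-Mead method to nonstationary points of convex polynomials in every dimension $n\ge 70$

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that in every dimension $n\ge70$ the standard Nelder-Mead method, started from a suitable nondegenerate simplex, converges to a nonstationary point of a strictly convex quartic polynomial. For a linear least squares problem whose rank lies between $3$ and $n-0.43\sqrt n$, every nonoptimal point is such a limit. Similar results hold for $n\ge130$ and every contraction coefficient in $[1/2,1)$, including the adaptive choice of Gao and Han. The runs consist of outside contractions, each of which produces a new best vertex. The proof rests on a description of the whole spectrum of the corresponding transformation matrix. For convex $C^3$ functions we determine, up to an additive constant, how many directions of zero curvature this failure mode needs. In these dimensions it cannot persist forever if the Hessian is positive definite. For $x^Tx$ it still reduces suitable simplices, of inradius at least a dimension-dependent constant times $\varepsilon^{1/50}$, to diameter less than $\varepsilon$ far from the minimizer.

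**Keywords** Nelder-Mead simplex method · Convex polynomials · Nonstationary limits · Zeros of polynomials

**Mathematics Subject Classification (2010)** 65K10 · 90C56

## 1 Introduction

We consider the Nelder-Mead method [9] for the problem

$$f(x)\to\min\qquad(f:\mathbb R^n\to\mathbb R),$$

in the form specified by Lagarias, Reeds, Wright and Wright [7]. A simplex is stored as a matrix $S=[x_1,\dots,x_{n+1}]$, with the values $f_i=f(x_i)$ in nondecreasing order. It is *nondegenerate* if its vertices are affinely independent. Put $x_c=\frac1n\sum_{i=1}^nx_i$ and $x(t)=(1+t)x_c-tx_{n+1}$. The trial points are

$$x_r=x(1),\qquad x_e=x(\chi),\qquad x_{oc}=x(\gamma),\qquad x_{ic}=x(-\gamma),$$

where $\chi>1$ and $0<\gamma<1$. Their function values are $f_r,f_e,f_{oc},f_{ic}$. An iteration replaces $x_{n+1}$ according to the following table.

| Operation | Condition | Incoming vertex |
|---|---|---|
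| Reflection | $f_1\le f_r<f_n$ | $x_r$ |
| Expansion | $f_r<f_1$ | $x_e$ if $f_e<f_r$, otherwise $x_r$ |
| Outside contraction | $f_n\le f_r<f_{n+1}$ and $f_{oc}\le f_r$ | $x_{oc}$ |
| Inside contraction | $f_r\ge f_{n+1}$ and $f_{ic}<f_{n+1}$ | $x_{ic}$ |

If no line applies, the simplex is shrunk towards $x_1$. The vertices are then reordered. We write $S^{(j)}$ for the simplex after $j$ iterations. The standard method has $\gamma=1/2$. The expansion and shrink coefficients and the rules for ties play no part in the runs constructed below.

In 1989 Torczon [10] observed numerically that the method can stall on simple functions when the dimension grows.

In 1998 Lagarias et al. [7] studied strictly convex functions with bounded level sets. They proved convergence to the minimizer for $n=1$, and convergence of the diameters to zero for $n=2$.

In the same year McKinnon [8] gave strictly convex functions of two variables for which repeated inside contractions lead to a nonstationary point. His functions have at most three continuous derivatives, and he showed that more smoothness excludes his failure mode.

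In 1999 Kelley [5] obtained stationarity of the accumulation points under additional conditions on the run, including sufficient decrease.

In 2003 and 2006 Han, Neumann and Xu [4] and Han and Neumann [3] related the slow progress of the method in high dimensions to the zeros of certain polynomials.

In 2012 Gao and Han [2] proposed adaptive coefficients for large $n$, with $\gamma=\frac34-\frac1{2n}$. Lagarias, Poonen and Wright [6] proved that for $n=2$ the method without expansions finds the minimizer of every $C^2$ function with bounded level sets and positive definite Hessian.

In 2022 Galántai [1] expressed the simplex sequence through matrix products and located the eigenvalues of the factors relative to the unit circle. For $n\le8$ he proved convergence to a point under a condition on the frequencies of the operations. His theorem does not say whether the limit is stationary.

Wright [11] asked whether there are failure modes other than McKinnon's, and [1] contains several. However, none of the counterexamples in [1, 8] converges to a nonstationary point of an infinitely differentiable convex function. In view of [6, 8] one might hope that convexity and enough smoothness force the limit to be a minimizer. We show that this is false in all sufficiently high dimensions, even for polynomials. We work under the following condition.

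**Condition (C).** Either $\gamma=1/2$ and $n\ge70$, or $1/2\le\gamma<1$ and $n\ge130$.

The results involve the constants

$$c=\frac{2(1+\gamma)\ln(1/\gamma)}{\ln(1/\gamma)+1-\gamma},\qquad \kappa=\frac{\sqrt c}{\pi}.\tag{1}$$

For $\gamma=1/2$ we have $c=1.7428\ldots$ and $\kappa=0.4202\ldots$. Under (C) we prove the following.

- Let $\hat x$ be a nonstationary point of a $C^3$ function. Suppose that the Hessian, restricted to the tangent hyperplane of the level set at $\hat x$, has at least two positive eigenvalues and nullity at least $\kappa\sqrt n$. Then a run with a nondegenerate initial simplex converges to $\hat x$ (Theorem 3).
- In particular, the method can fail on the strictly convex polynomial $x_1^2+x_2^2+x_3^2+x_4^4+\dots+x_n^4$ and on every linear least squares problem of rank between $3$ and $n-\kappa\sqrt n$ (Corollaries 1 and 2).
- For convex $C^3$ functions, this failure mode requires a nullity that is positive and greater than $\kappa\sqrt n-4$ (Theorem 4).

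The idea of building a run from eigenvectors, with a quickly decaying one in the gradient direction, is due to McKinnon [8]. Eigenvector constructions also appear in [1]. The need for the height of a stalling simplex to be at most of the order of its squared width is central to [6]. Our contribution is to find, for every large $n$, an eigenvalue that passes the acceptance test of the method for a quadratic objective. It is not the dominant eigenvalue: about $\kappa\sqrt n$ others have larger modulus.

Section 2 reduces the acceptance test to two inequalities for an eigenvalue. Section 3 describes the spectrum, and Section 4 finds the eigenvalues that pass the test. Section 5 contains the main results. Section 6 treats $f(x)=x^Tx$.

## 2 The matrix form of repeated outside contractions

Throughout the paper,

$$m=n+1,\qquad\beta=1+\gamma,\qquad\delta=1-\gamma,\qquad s=\ln(1/\gamma).$$

We call a run an *outside run* if every iteration is an outside contraction whose incoming vertex becomes the best one. In the notation of [1], such a run satisfies

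$$S^{(j)}=S^{(0)}M^j,\qquad M=T(\gamma)P_1=\begin{bmatrix}\frac\beta ne&I_n\\-\gamma&0\end{bmatrix},$$

where $e=[1,\dots,1]^T$. Equivalently, $S^{(j)}=[y_{j+n},\dots,y_{j+1},y_j]$, where

$$y_{j+m}=\frac\beta n\sum_{i=1}^ny_{j+i}-\gamma y_j.\tag{2}$$

The reflection point of $S^{(j)}$ is

$$y_j'=\frac2n\sum_{i=1}^ny_{j+i}-y_j.$$

**Lemma 1** *A solution of (2) defines an outside run if and only if*

$$f(y_{j+1})\le f(y_j')<f(y_j)\qquad(j\ge0).\tag{3}$$

*Proof* Condition (3) is the test $f_n\le f_r<f_{n+1}$, so it is necessary. Conversely, (3) makes $f(y_j)$ strictly decreasing, so every $S^{(j)}$ is correctly ordered. Moreover,

$$f(y_{j+m})<f(y_{j+n})\le f(y_{j+1})\le f(y_j').$$

Hence $y_{j+m}$ is accepted and placed first. □

The eigenvalues of $M$ are the zeros of

$$p(z)=z^m-\frac\beta n\sum_{i=1}^nz^i+\gamma.$$

Summing the geometric progression gives

$$n(1-z)p(z)=z^mD(z)-N(z),\tag{4}$$

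where

$$D(z)=\beta+n(1-z),\qquad N(z)=\beta-(\beta+\gamma n)(1-z).$$

If $p(\mu)=0$, then $y_j=\mu^j$ solves (2), and $y_j'=h(\mu)\mu^j$ with

$$h(\mu)=\frac2n\sum_{i=1}^n\mu^i-1.$$

For the function $|y|^2$ on the complex plane, the strict form of (3) is the following property.

**Definition 1** A zero $\mu$ of $p$ is *admissible* if $|\mu|<|h(\mu)|<1$.

**Lemma 2** *Let $p(\mu)=0$ and $|\mu|<1$. Put $Q=m(1-|\mu|^2)$ and $V=m^2|1-\mu|^2$. Then*

$$|h(\mu)|<1\iff V<m\beta Q/\delta,\tag{5}$$

$$|h(\mu)|\ge|\mu|\iff|D(\mu)|^2+2\delta V/Q\ge2\beta m.\tag{6}$$

*Equivalence (6) also holds with both inequalities strict. Furthermore,*

$$|D(\mu)|^2\ge\beta^2+(1-1/m)V.\tag{7}$$

*Proof* By (4), $\mu^m=N(\mu)/D(\mu)$. Therefore

$$\frac1n\sum_{i=1}^n\mu^i=\frac{\mu^m+\gamma}\beta=\frac{\mu+\gamma}{D(\mu)},\qquad h(\mu)=\frac{\beta-(n+2)(1-\mu)}{D(\mu)}.$$

Let $q=1-|\mu|^2$ and $v=|1-\mu|^2$. Using $2\operatorname{Re}(1-\mu)=q+v$, we get

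$$|D(\mu)|^2=\beta^2+\beta nq+n(n+\beta)v,\qquad1-|h(\mu)|^2=\frac{2m(\beta q-\delta v)}{|D(\mu)|^2}.$$

Comparing the last expression with $0$ and with $q$ gives (5) and (6). Inequality (7) follows from

$$m^2-m\le n(n+\beta)=m^2-\delta m-\gamma\le m^2.\tag{8}$$

□

## 3 The spectrum of the transformation matrix

It is known that all zeros of $p$ other than $1$ lie in the open unit disk, and that their moduli tend to $1$ as $n\to\infty$ [1, 4]. We need their order by modulus, their arguments, and the fact that exactly one of them is smaller than the square of every other modulus.

In this section and the next, $n\ge70$ and $1/2\le\gamma<1$. Thus $m\ge71$ and $s<0.7$. Define

$$R=\frac{\gamma(\gamma n+\beta)}{n+\beta},\qquad r_0=R^{1/(2m)},\qquad\Omega_k=(2k+1)\pi.$$

Then

$$\gamma^2<R<1,\qquad1-R=\frac{\beta\delta m}{m+\gamma}.\tag{9}$$

The zeros of $N$ and $D$ are $a=\gamma n/(\gamma n+\beta)$ and $b=1+\beta/n$, respectively. For $z\ne a,b$, let $\psi(z)\in[0,\pi]$ be the angle subtended at $z$ by the segment $[a,b]$.

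**Theorem 1** *All zeros of $p$ are simple. They are $1$, a real number $\lambda$, and numbers $\mu_k$ $(1\le k\le n/2)$ together with their conjugates. For $k<n/2$ we have $\operatorname{Im}\mu_k>0$, and for even $n$ the zero $\mu_{n/2}$ is negative. Moreover,*

$$1>|\mu_1|>|\mu_2|>\dots>|\mu_{\lfloor n/2\rfloor}|>r_0,\qquad0<\lambda<r_0^2,\tag{10}$$

$$m\arg\mu_k=\Omega_k-\psi(\mu_k).\tag{11}$$

*Proof* We first show that $p(r_0^2)<0$. By (4), this means $RD(r_0^2)<N(r_0^2)$, that is,

$$(1-r_0^2)(\beta+\gamma n+nR)<\beta(1-R).$$

We have $\beta+\gamma n+nR=\beta m(\beta+\gamma n)/(m+\gamma)$. By (9), the inequality becomes $1-r_0^2<\beta\delta/(\beta+\gamma n)$, or $r_0^2>\gamma^2/R$. This is equivalent to

$$(n+2)\ln(R/\gamma^2)>2s.\tag{12}$$

The inequality $\ln X\ge2(X-1)/(X+1)$, valid for $X\ge1$, gives

$$\ln\frac R{\gamma^2}\ge\frac{2\beta\delta}{2\gamma n+\beta^2}=\frac{2\sinh s}{n+1+\cosh s}.$$

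Since $\sinh s>s+s^3/6$ and $\cosh s<1+s^2$, (12) follows.

As $p(0)>0$, there is a zero $\lambda\in(0,r_0^2)$. By Descartes' rule of signs, $\lambda$ and $1$ are the only positive zeros. Hence $p<0$ on $(\lambda,1)$, and (4) gives

$$N(r)>r^mD(r)>0\qquad(r_0\le r<1).\tag{13}$$

For $z=re^{i\theta}$, put $G=4rn(n+\beta)\sin^2(\theta/2)$. Direct calculation shows that

$$|D(z)|^2=D(r)^2+G,\qquad|N(z)|^2=N(r)^2+RG.\tag{14}$$

Consequently, for $r_0<r\le1$, the equation $|z^mD(z)|=|N(z)|$ is equivalent to

$$\sin^2\frac\theta2=U(r):=\frac{N(r)^2-r^{2m}D(r)^2}{4rn(n+\beta)(r^{2m}-R)}.$$

The function $U$ is continuous and $U(1)=0$. By (13), it is positive on $(r_0,1)$ and tends to infinity as $r\downarrow r_0$. Let $r_*$ be the largest $r<1$ with $U(r)=1$, and put

$$\theta(r)=2\arcsin\sqrt{U(r)},\qquad z(r)=re^{i\theta(r)}\qquad(r_*\le r\le1).$$

This path joins $-r_*$ to $1$, and its interior lies in the open upper half-plane.

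The argument of $N(z)/D(z)$ is the sum of the angles at $a$ and $b$ in the triangle $a,b,z$. This sum equals $\pi-\psi(z)$. On the path we therefore have

$$\frac{z^mD(z)}{N(z)}=e^{i\Phi(r)},\qquad\Phi(r)=m\theta(r)+\psi(z(r))-\pi.$$

Here $\Phi$ is continuous, $\Phi(1)=0$ and $\Phi(r_*)=n\pi$.

For $1\le k\le n/2$, let $r_k$ be the largest $r$ with $\Phi(r)=2k\pi$, and put $\mu_k=z(r_k)$. The intermediate value theorem shows that these numbers exist and that $1>r_1>r_2>\cdots$. By (4), each $\mu_k$ is a zero of $p$, and (11) holds. For $k<n/2$ the point $\mu_k$ is interior to the path, so it is nonreal.

For odd $n$ we have now listed $n+1$ distinct zeros. For even $n$ the same is true, and $\mu_{n/2}$ must be real, since otherwise there would be $n+2$ zeros. □

For a given $\mu_k=re^{i\theta}$ we use the quantities $Q,V$ of Lemma 2, and also

$$\omega=m\theta,\qquad L=-2m\ln r,\qquad w=\frac{D(r)^2}{|D(\mu_k)|^2}.$$

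By (11), $2k\pi<\omega\le\Omega_k$. Since $r>r_0>e^{-s/m}$, we have

$$1-r<\frac{0.7}m,\qquad L\Big(1-\frac{0.7}m\Big)\le Q\le L<2s,\qquad D(r)<\beta+s<2.2.\tag{15}$$

Equations (4) and (14), together with $0<N(r)\le D(r)$, give

$$r^{2m}-R=w\left(\frac{N(r)^2}{D(r)^2}-R\right)\le w(1-R).\tag{16}$$

By (9) and (16), $1-r^{2m}\ge\beta\delta(1-w-1/m)$. Since $\beta\delta=1-\gamma^2$, it follows that

$$L\ge2s-\frac{\beta\delta}{\gamma^2}\Big(w+\frac1m\Big).\tag{17}$$

**Lemma 3** *If $\Omega_k^2\le4m$, then*

$$w<\frac5{5+\omega^2},\qquad\Omega_k^2-15<V<\omega^2+\frac12.$$

*Proof* We have $\theta^2\le4/m$. From (15) and $4\sin^2(\theta/2)\ge\theta^2-\theta^4/12$ we obtain

$$\omega^2\Big(1-\frac{1.04}m\Big)\le4m^2r\sin^2\frac\theta2\le\omega^2.\tag{18}$$

By (8), the number $G$ in (14) is at least $0.97\omega^2$. Since $D(r)^2<4.84$, the bound for $w$ follows.

We have $V=m^2(1-r)^2+4m^2r\sin^2(\theta/2)$. Hence (15) and (18) give

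$$\omega^2-4.2<V<\omega^2+\tfrac12.$$

A segment of length $\ell$ subtends an angle of at most $\ell/d$ at a point whose distance from its line is $d$. Here

$$b-a<\frac{\beta^2}{\gamma n}\le\frac{4.5}n,\qquad r\sin\theta\ge\frac{0.98\,\omega}m.$$

Thus $\psi(\mu_k)<4.7/\omega<0.75$. By (11),

$$\Omega_k^2=(\omega+\psi(\mu_k))^2<\omega^2+10,$$

which gives the lower bound for $V$. □

The next lemma says that the moduli of the $\mu_k$ are close to each other on a logarithmic scale.

**Lemma 4** *We have $|\mu_1|<r_0^{3/4}$. In particular,*

$$|\mu_1|^2<r_0,\qquad|\mu_1|^3<r_0^2.\tag{19}$$

*If $\gamma=1/2$, then also $r_0>|\mu_1|^{51/50}$.*

*Proof* Take $k=1$. Lemma 3 applies and $\omega>2\pi$, so $w<0.113$. Let $L_0=\ln(1/R)$, so that $L_0<\ln4$. We use the elementary bound

$$e^t-1\le2.17\,t\qquad(0\le t\le\ln4).\tag{20}$$

By (16),

$$L_0-L=\ln\frac{r^{2m}}R\le w(e^{L_0}-1)<\frac{L_0}4.$$

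This proves the first assertion and (19).

Now let $\gamma=1/2$. Then $0.25<R<0.256$. Put $u=n(1-r)$ and $A=N(r)/D(r)$. We have

$$u\ge\frac nm\cdot\frac L2\Big(1-\frac L{4m}\Big)\ge0.49L,\qquad A\le\frac{3-u}{3+2u}.$$

The inequality in (16) gives $r^{2m}<0.341$. Hence $L>1.07$, $u>0.52$ and $A^2<0.377$.

The equality in (16) now gives $r^{2m}<0.271$. Hence $L>1.3$, $u>0.637$ and $A^2<0.306$. A last application of (16) yields

$$L_0-L\le\frac{r^{2m}-R}R<4\cdot0.113\cdot0.056<0.026<\frac L{50}.$$

□

## 4 Admissible eigenvalues

By Lemma 2, admissibility confines $V$ approximately to the interval between $cm$ and $4m$. The next lemma makes this precise. Since $\delta<s<\delta/\gamma$, the constant in (1) satisfies

$$\frac32\le c<2,\qquad1+\frac\delta s=\frac{2\beta}c.$$

**Lemma 5**

*(i) If $cm+15\le\Omega_k^2\le3.75m$, then $\mu_k$ is nonreal and admissible.*

*(ii) If $|h(\mu_k)|\ge|\mu_k|$, then $\Omega_k^2>cm-28$.*

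*Proof* (i) We have $0<\theta\le2/\sqrt m$, so $\mu_k$ is nonreal. Lemma 3 gives $V>cm$. By (7) and $Q<2s$,

$$|D(\mu_k)|^2+\frac{2\delta V}Q\ge\beta^2+V\Big(1+\frac\delta s-\frac1m\Big)>\beta^2+2\beta m-c>2\beta m.$$

Hence $|h(\mu_k)|>|\mu_k|$ by (6).

It remains to verify (5). Since $\Omega_1^2<cm$, we have $k\ge2$. Lemma 3 then gives $\omega^2>25\pi^2-15.5>231$, so

$$\eta:=w+1/m<0.036.$$

Put $t=\delta/\beta\in(0,1/3]$. Then $s=2\operatorname{artanh}t$ and $\beta/\gamma=2/(1-t)$. On this interval,

$$\frac{2s}t\ge4+\frac43t^2,\qquad\frac4{(1-t)^2}\le4+8t+21t^2\le5+37t^2.$$

It follows from (17) that

$$\frac{\beta L}\delta\ge4+\frac43t^2-\eta(5+37t^2)\ge4-5\eta>3.82.$$

By (15), $\beta Q/\delta>3.78$. On the other hand, Lemma 3 gives $V<3.75m+\frac12<3.78m$. Thus (5) holds.

(ii) We may assume $\Omega_k^2\le4m$. By (8), (14) and (15), $|D(\mu_k)|^2<V+5$. Hence (6) implies

$$V(1+2\delta/Q)>2\beta m-5.$$

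Since $\beta\delta/\gamma^2=e^{2s}-1$, the estimates (15), (17), (20) and Lemma 3 give

$$Q\ge2s(1-\xi),\qquad\xi=\frac{11}{\omega^2}+\frac3m<\frac13.$$

Therefore $1+2\delta/Q\le2\beta/(c(1-\xi))$, and

$$\omega^2+\tfrac12>V>(1-\xi)(cm-4).\tag{21}$$

As $cm>106$, this first gives $\omega^2>0.63\,cm$. Consequently $\xi cm<23.5$. Substituting this in (21), we obtain $\Omega_k^2\ge\omega^2>cm-28$. □

**Theorem 2** *Assume (C).*

*(i) There is a nonreal admissible $\mu_k$ with $k\ge2$ and $2(k-1)<\kappa\sqrt n$.*

*(ii) If $|h(\mu_k)|\ge|\mu_k|$, then $k\ge2$ and $2(k-1)>\kappa\sqrt n-4$.*

*Proof* (i) Lemma 5(i) applies to the index $k$ when $m$ belongs to

$$I_k=\left[\frac{\Omega_k^2}{3.75},\ \frac{\Omega_k^2-15}c\right].$$

Since $c<2$, the interval $I_3$ contains $[129,234]$. For $k\ge3$, consecutive intervals overlap, because

$$\frac{\Omega_{k+1}^2}{3.75}\le\frac{81}{49}\cdot\frac{\Omega_k^2}{3.75}<0.45\,\Omega_k^2<\frac{\Omega_k^2-15}2.$$

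Thus every $m\ge129$ is covered. For $\gamma=1/2$ we have $c<1.75$, and $I_2$ contains $[66,132]$. Hence every $m$ allowed by (C) is covered.

It follows that the least $k$ with $\Omega_k^2\ge cm+15$ satisfies the hypothesis of Lemma 5(i). This $k$ is at least $2$. By its minimality,

$$(2k-1)\pi<\sqrt{cn+17}<\sqrt{cn}+1,$$

so $2(k-1)<\kappa\sqrt n$.

(ii) Under (C) we have $cm-28>95>\Omega_1^2$, so Lemma 5(ii) gives $k\ge2$. It also gives

$$(2k+1)\pi>\sqrt{cn-28}\ge\sqrt{cn}-\frac{28}{\sqrt{cn}}>\sqrt{cn}-\pi.$$

□

## 5 Convergence to nonstationary points

### 5.1 The main theorem

Let $f$ be of class $C^3$ near $\hat x$. Put $g=\nabla f(\hat x)$ and $H=\nabla^2f(\hat x)$, and suppose that $g\ne0$. The *tangential Hessian* at $\hat x$ is the restriction of the bilinear form $u^THv$ to the hyperplane $g^\perp$.

**Theorem 3** *Assume (C). Let $f$ be of class $C^3$ near a point $\hat x$ with $\nabla f(\hat x)\ne0$. Suppose that the tangential Hessian at $\hat x$ has at least two positive eigenvalues and nullity at least $\kappa\sqrt n$. Then every neighborhood of $\hat x$ contains a nondegenerate initial simplex from which the Nelder-Mead method performs an outside run with*

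$$\lim_{j\to\infty}S^{(j)}=[\hat x,\dots,\hat x].$$

*Proof* Define real solutions $\varphi_1,\dots,\varphi_n$ of (2) by

$$\varphi_{2i-1}(j)=\operatorname{Re}\mu_i^j,\quad\varphi_{2i}(j)=\operatorname{Im}\mu_i^j\quad(1\le i<n/2),\qquad\varphi_n(j)=\lambda^j.$$

For even $n$, also put $\varphi_{n-1}(j)=\mu_{n/2}^j$. For any basis $b_1,\dots,b_n$ of $\mathbb R^n$, the sequence

$$y_j=\hat x+\sum_{i=1}^n\varphi_i(j)b_i\tag{22}$$

solves (2) and tends to $\hat x$. The zeros of $p$ are distinct and nonzero, so the Vandermonde determinant shows that any $n+1$ consecutive terms are affinely independent. The reflection point $y_j'$ is obtained from (22) by replacing each power $\mu^j$ of a zero with $h(\mu)\mu^j$.

Let $\mu=\mu_k$ be given by Theorem 2(i). We choose the basis as follows.

- The vectors $b_1,\dots,b_{2k-2}$ are independent and lie in the null space of the tangential Hessian. This is possible since $2k-2<\kappa\sqrt n$.
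- The vectors $b_{2k-1},b_{2k}\in g^\perp$ satisfy $b_{2k-1}^THb_{2k-1}=b_{2k}^THb_{2k}=2$ and $b_{2k-1}^THb_{2k}=0$.
- The vectors $b_{2k+1},\dots,b_{n-1}$ complete these to a basis of $g^\perp$.
- The last vector is $b_n=g/\|g\|^2$.

Put $d_j=y_j-\hat x$. Then $\|d_j\|=O(|\mu_1|^j)$, and Taylor's formula gives

$$f(y_j)-f(\hat x)=g^Td_j+\tfrac12d_j^THd_j+O(|\mu_1|^{3j}).\tag{23}$$

The linear term equals $\lambda^j$. By (10) and (19), both this term and the remainder are $o(|\mu|^{2j})$.

Consider the quadratic term. The products that involve $b_n$ are $O(\lambda^j)$. Among the others, those that involve one of $b_1,\dots,b_{2k-2}$ vanish. The plane spanned by $b_{2k-1}$ and $b_{2k}$ contributes exactly $|\mu|^{2j}$. All remaining products are $o(|\mu|^{2j})$ by (10).

The same calculation applies to $y_j'$. Hence, as $j\to\infty$,

$$\frac{f(y_{j+1})-f(\hat x)}{|\mu|^{2j}}\to|\mu|^2,\qquad\frac{f(y_j')-f(\hat x)}{|\mu|^{2j}}\to|h(\mu)|^2,\qquad\frac{f(y_j)-f(\hat x)}{|\mu|^{2j}}\to1.$$

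Since $\mu$ is admissible, (3) holds strictly for all large $j$. By Lemma 1, the simplex $[y_{j_0+n},\dots,y_{j_0}]$ has the required properties for every sufficiently large $j_0$. □

No expansion is attempted in these runs, so the theorem also applies to the restricted method of [6].

### 5.2 Convex polynomials

**Corollary 1** *Assume (C), and let $3\le\ell\le n-\kappa\sqrt n$. For the strictly convex polynomial*

$$f(x)=\sum_{i=1}^{\ell}x_i^2+\sum_{i=\ell+1}^nx_i^4,$$

*whose level sets are bounded and whose only stationary point is $0$, there is a run with a nondegenerate initial simplex that converges to $e_1=[1,0,\dots,0]^T$.*

*Proof* At $e_1$ the gradient is $2e_1$. The tangential Hessian has $\ell-1\ge2$ positive eigenvalues and nullity $n-\ell$. □

**Corollary 2** *Assume (C). Let $f(x)=F(Ax)$, where $F$ is a $C^3$ function with everywhere positive definite Hessian and*

$$3\le\operatorname{rank}A\le n-\kappa\sqrt n.$$

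*Then every point that does not minimize $f$ is the limit of a run with a nondegenerate initial simplex. In particular, this holds for $f(x)=\|Ax-d\|^2$.*

*Proof* The function $f$ is convex, so its gradient $g$ at such a point is nonzero. We have $\ker H=\ker A\subset g^\perp$. Thus the tangential Hessian has nullity $n-\operatorname{rank}A$ and $\operatorname{rank}A-1$ positive eigenvalues. □

No choice of the initial simplex that is made independently of the objective removes the difficulty.

**Corollary 3** *Assume (C). Let $S^{(0)}$ be any nondegenerate simplex, and let $0<\varepsilon<1$. There is a convex quadratic $f$ of rank three with $\min f=0$ such that the run from the vertices of $S^{(0)}$ converges to a point $\hat x$ with*

$$f(\hat x)>(1-\varepsilon)\max_if(x_i^{(0)})>0.$$

*There is also a strictly convex quartic polynomial with minimum $0$ and the same property.*

*Proof* Apply Theorem 3 at $e_1$, either to $x_1^2+x_2^2+x_3^2$ or to the polynomial of Corollary 1. Choose the initial simplex so close to $e_1$ that its values are less than $1/(1-\varepsilon)$. Compose the objective with the affine bijection that maps $S^{(0)}$ onto this simplex. All trial points are affine combinations of vertices, so the two runs correspond under this bijection. □

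### 5.3 The necessary number of flat directions

For outside runs on convex functions, the nullity assumption of Theorem 3 is sharp up to an additive constant.

**Theorem 4** *Assume (C). Let $f$ be convex and of class $C^3$ near $\hat x$, with $\nabla f(\hat x)\ne0$. Suppose that an outside run with a nondegenerate initial simplex converges to $\hat x$. Then the nullity $\nu$ of the tangential Hessian at $\hat x$ satisfies*

$$\nu\ge2,\qquad\nu>\kappa\sqrt n-4.$$

*Proof* By Theorem 1, the run has the form (22). The vectors $b_i$ form a basis because the initial simplex is nondegenerate. Let $E_i$ be the span of the vector or two vectors that belong to $\mu_i$. By (3), $f(y_j)>f(\hat x)$ for all $j$.

We first show that every $E_i$ lies in $g^\perp$. Otherwise, let $i$ be the least index for which this fails. By (10), (19) and (23),

$$\frac{f(y_j)-f(\hat x)}{|\mu_i|^j}=\alpha\cos(j\arg\mu_i+\phi)+o(1),$$

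where $\alpha\ne0$, and $\phi=0$ if $\mu_i$ is real. The leading term is a bounded sequence with Cesàro mean zero and positive mean square. Its lower limit is therefore negative, which contradicts $f(y_j)>f(\hat x)$. Thus the $E_i$ lie in $g^\perp$, and by a dimension count they span it.

If the tangential Hessian is zero, then $\nu=n-1$ and we are done. Otherwise, let $k$ be the least index with $HE_k\ne\{0\}$. Then $\nu\ge2(k-1)$.

Let $u_j$ be the component of $y_j-\hat x$ in $E_k$. The linear term in (23) is $O(\lambda^j)$, and $H$ annihilates $E_1,\dots,E_{k-1}$. Hence

$$f(y_j)-f(\hat x)=\tfrac12u_j^THu_j+o(|\mu_k|^{2j}).$$

Write $u_j=\operatorname{Re}(\mu_k^jv)$, with $v$ real if $\mu_k$ is real. Since $H$ is positive semidefinite and $HE_k\neq\{0\}$, we have $\bar v^THv>0$. For nonreal $\mu_k$,

$$u_j^THu_j=\tfrac12|\mu_k|^{2j}\,\bar v^THv+\tfrac12\operatorname{Re}\big(\mu_k^{2j}\,v^THv\big).$$

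After division by $|\mu_k|^{2j}$, the last term has Cesàro mean zero. So, whether $\mu_k$ is real or not, the sequence $(f(y_j)-f(\hat x))/|\mu_k|^{2j}$ has a Cesàro mean $K>0$.

Replacing $y_j$ by $y_{j+1}$ multiplies $v$ by $\mu_k$, and replacing it by $y_j'$ multiplies $v$ by $h(\mu_k)$. The corresponding means are $K|\mu_k|^2$ and $K|h(\mu_k)|^2$. The first inequality in (3) now gives $|h(\mu_k)|\ge|\mu_k|$, and Theorem 2(ii) completes the proof. □

## 6 Premature collapse for the sum of squares

Under (C), Theorem 4 shows that an infinite nondegenerate outside run cannot end at a nonzero point for $f(x)=x^Tx$. The components that belong to $\mu_1,\dots,\mu_{k-1}$ eventually change the decisions of the method. By Lemma 4, however, they gain on the admissible component very slowly. This gives a finite version of the failure, valid on open sets of initial simplices.

**Theorem 5** *Let $\gamma=1/2$, $n\ge70$ and $f(x)=x^Tx$. There is a constant $a_0>0$, depending only on $n$, such that for every $\varepsilon\in(0,1)$ there is a nonempty open set of initial simplices with the following properties.*

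*(i) The initial simplex lies in the ball $\|x\|<2$ and contains a ball of radius $a_0\varepsilon^{1/50}$.*

*(ii) Some simplex of the run has diameter less than $\varepsilon$, while all its vertices satisfy $\|x\|>1$.*

*Proof* All constants below depend only on $n$. Let $\mu=\mu_k$ be given by Theorem 2(i), and let $0<\tau\le1$. In (22) take $\hat x=e_n$, $b_i=\tau e_i$ for $i\le2k-2$, and $b_i=e_i$ otherwise. Put $\vartheta=\max\{\lambda,|\mu_{k+1}|^2\}$, so that $\vartheta<|\mu|^2$. Uniformly in $\tau$,

$$f(y_j)-1=|\mu|^{2j}+O\big(\vartheta^j+\tau^2|\mu_1|^{2j}\big),$$

$$f(y_j')-1=|h(\mu)|^2|\mu|^{2j}+O\big(\vartheta^j+\tau^2|\mu_1|^{2j}\big).$$

Since $\mu$ is admissible, there are $j_0$ and $a_1\in(0,1]$ such that

$$1<f(y_{j+1})<f(y_j')<f(y_j)\tag{24}$$

whenever $j\ge j_0$ and $\tau(|\mu_1|/|\mu|)^j\le a_1$. Increasing $j_0$, we may also assume that $\|y_j-e_n\|\le C|\mu_1|^j<1$ for $j\ge j_0$.

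Let $J\ge j_0$ be the least integer with $2C|\mu_1|^J<\varepsilon$. Then $|\mu_1|^J\ge a_2\varepsilon$ for a constant $a_2>0$. Choose

$$\tau=a_1\big(|\mu|/|\mu_1|\big)^{J+n}.$$

Lemma 4 gives $|\mu|/|\mu_1|>|\mu_1|^{1/50}$, so $\tau\ge a_3\varepsilon^{1/50}$ with a constant $a_3>0$.

Now (24) holds for $j_0\le j\le J+n$. As in Lemma 1, the method takes $[y_{j_0+n},\dots,y_{j_0}]$ to $[y_{J+n},\dots,y_J]$. The latter simplex satisfies (ii).

The initial simplex is the image of a fixed nondegenerate simplex, the one with $\tau=1$, under a linear map with singular values $1$ and $\tau$. Its inradius is therefore at least a constant multiple of $\tau$, which gives (i).

Only finitely many comparisons have been used, and all are strict. After decreasing $a_0$, both properties persist in a neighborhood of the initial simplex. □

## 7 Summary

The matrix of an outside contraction that produces a new best vertex has one positive eigenvalue smaller than the squared modulus of every other eigenvalue. Under (C) it also has a complex eigenvalue, with argument of order $n^{-1/2}$, that passes the acceptance test for a quadratic function. Placing the first in the gradient direction and the second in a curved tangential plane gives a run that converges to a prescribed nonstationary point. The slower components must be placed in flat directions. For convex $C^3$ functions, $\kappa\sqrt n+O(1)$ such directions are necessary, and they are sufficient when two curved tangential directions remain.

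Consequently, strict convexity, bounded level sets and analyticity together do not guarantee convergence of the standard method to the minimizer in any dimension $n\ge70$. For $n\ge130$ and reflection coefficient $1$, no contraction coefficient in $[1/2,1)$ restores the guarantee.

The initial simplices of Theorem 3 are special, and we do not claim that convergence to a nonstationary point occurs on an open set. For positive definite quadratics we proved only the finite statement of Theorem 5. Whether another sequence of operations makes the method converge to a nonstationary point of such a function in all large dimensions is not settled here.
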